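\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\allowdisplaybreaks

\newcommand{\iid}{\textit{i.i.d.}}
\newcommand{\inid}{\textit{i.n.i.d.}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Eh}{\widehat{\mathbb{E}}}
\newcommand{\DE}{\Delta_{n,\mathrm{E}}}
\newcommand{\DB}{\Delta_{n,\mathrm{B}}}
\newcommand{\Kt}{\widetilde K_{3,n}}
\newcommand{\eps}{\varepsilon}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\title{The distance to the first-order Edgeworth expansion under three moments: an explicit bound and the exact remainder}
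\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the uniform distance between the distribution function of a standardized sum of $n$ independent centered random variables and its first-order Edgeworth expansion. Derumigny, Girard and Guyonvarch bounded it by $0.1995\,\ell$, where $\ell$ is a Lyapunov-type ratio of order $n^{-1/2}$, plus a remainder of order $n^{-1}$ that involves fourth moments. We prove that it never exceeds $\ell/(2\sqrt{2\pi})+2\ell^3$. Thus fourth moments are not needed, and the remainder is of order $n^{-3/2}$. We also show that the worst-case distance equals $(2\pi)^{-1/2}(\ell/2+191\ell^3/2160)+O(\ell^4)$, whether or not the variables are identically distributed. Berry-Esseen bounds with a cubic remainder and a control of the level of one-sided tests follow.
\end{abstract}

\section{Introduction}

The Gaussian approximation of a sample mean ignores the skewness of the observations, and the first-order Edgeworth expansion corrects for it. To use this correction at a given sample size, one needs a computable bound on the error that is left. We ask how large this error can be when only moments are known.

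Let $X_1,\dots,X_n$ be independent centered random variables, identically distributed (\iid{}) or not necessarily so (\inid{}). Set $\sigma_j^2:=\E X_j^2$, $B_n^2:=\sum_j\sigma_j^2$ and $S_n:=\sum_jX_j/B_n$. We use the standardized moments of \citet{DGG},
\[
K_{p,n}:=\frac{n^{p/2-1}}{B_n^p}\sum_{j=1}^n\E|X_j|^p,\quad
\lambda_{3,n}:=\frac{\sqrt n}{B_n^3}\sum_{j=1}^n\E X_j^3,\quad
\Kt:=K_{3,n}+\frac{\sqrt n}{B_n^3}\sum_{j=1}^n\sigma_j^2\,\E|X_j|,
\]
and write
\[
L:=K_{3,n}/\sqrt n,\qquad \ell:=\Kt/\sqrt n,\qquad\text{so that } L\le\ell\le2L .
\]
With $\Phi$ and $\varphi$ the standard Gaussian distribution function and density, the two distances of interest are
\[
\DE:=\sup_{x}\Big|\Prob(S_n\le x)-\Phi(x)-\frac{\lambda_{3,n}}{6\sqrt n}(1-x^2)\varphi(x)\Big|,\qquad
\DB:=\sup_x|\Prob(S_n\le x)-\Phi(x)|.
\]

The closest result to ours is Theorem~1 of \citet{DGG}. Under finite fourth moments and for $n\ge3$, it gives
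\begin{equation}\label{eq:DGG}
\DE\le\frac{0.1995\,\Kt}{\sqrt n}
+\frac{0.031\,\Kt^2+0.195\,K_{4,n}+0.054\,|\lambda_{3,n}|\Kt+0.03757\,\lambda_{3,n}^2}{n}+r_{1,n},
\end{equation}
where $r_{1,n}\ge0$ is explicit, and is $O(n^{-5/4})$ when $K_{4,n}$ stays bounded. We know of no later improvement under moment conditions alone. Up to rounding, the first term cannot be lowered: by the expansion of \citet{E45}, $\DE\sim\ell/(2\sqrt{2\pi})$ for \iid{} variables with any fixed two-point law. What can be improved is the moment assumption and everything after the first term.

More is known about $\DB$; see \citet{MS} for a survey. \citet{S13} proved that
\begin{equation}\label{eq:BE}
\DB\le0.5583\,L,
\end{equation}
and \citet{E56} showed that the constant cannot be smaller than $C_E:=(3+\sqrt{10})/(6\sqrt{2\pi})\approx0.4097$. Bounds made of a small leading term and a remainder were developed by \citet{P75} and \citet{B94}. \citet{C} obtained the leading term $C_EL$ with a remainder $O(L^{40/39}|\log L|^{7/6})$. \citet[Corollary~4.18]{S12} reduced this remainder to $4L^{4/3}$ in the \inid{} case and to $3L^2$ in the \iid{} case. Recently, \citet{HC} removed it for \iid{} samples of size $n\ge2\lceil\exp(10^{17})\rceil$. These inequalities control $\DB$, and through the triangle inequality they do not give the correct first term for $\DE$.

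In this article, we show that neither the fourth moments nor the term of order $n^{-1}$ in \eqref{eq:DGG} are needed. We also identify the term that takes its place, with its exact constant. Table~\ref{tab} compares the results.

\begin{table}[ht]
\centering
\begin{tabular}{lll}
\toprule
\textit{Result}&\textit{Moments}&\textit{Remainder after the first term}\\
\midrule
\citet{DGG}&four&explicit, at least $0.031\,\ell^2+0.195\,K_{4,n}/n$\\[3pt]
Theorem~\ref{thm:explicit}&three&$2\ell^3$\\[3pt]
Theorem~\ref{thm:exact}&three&$\frac{191}{2160\sqrt{2\pi}}\,\ell^3+O(\ell^4)$, optimal\\
\bottomrule
\end{tabular}
\caption{Bounds on $\DE$ in the \inid{} setting under moment conditions only.}
\label{tab}
\end{table}

Section~\ref{sec:explicit} gives the explicit bound and Section~\ref{sec:exact} the exact remainder. Section~\ref{sec:tests} deals with one-sided tests. The theorems are proved in Appendix~\ref{app:main}, using the estimates of Appendix~\ref{app:omega} and the lemmas of Appendix~\ref{app:lemmas}.

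\medskip
\textbf{Additional notation.} We write $\wedge$ and $\vee$ for the minimum and the maximum, and $y_\pm:=(\pm y)\vee0$. From now on, the constants implied by $O(\cdot)$ are absolute.

\section{Control of $\DE$ under third moments only}\label{sec:explicit}

A single assumption covers the \iid{} and \inid{} settings.

\begin{assumption}\label{as}
The variables $X_1,\dots,X_n$ are independent and centered, $\E|X_j|^3<\infty$ for every $j$, and $B_n>0$.
\end{assumption}

\begin{theorem}[Explicit bound]\label{thm:explicit}
Under Assumption~\ref{as}, for every $n\ge1$,
\begin{equation}\label{eq:main}
\DE\le\frac{\ell}{2\sqrt{2\pi}}+2\ell^3=\frac{\Kt}{2\sqrt{2\pi n}}+\frac{2\,\Kt^3}{n^{3/2}} .
\end{equation}
\end{theorem}

The proof is in Section~\ref{ssec:explicit}.

\begin{remark}
Since $\Kt^2\le4K_{3,n}^2\le4K_{4,n}$, the second term of \eqref{eq:DGG} is at least $0.079\,\ell^2$. So \eqref{eq:main} is smaller than \eqref{eq:DGG} for all distributions as soon as $\ell\le0.039$, even if $r_{1,n}$ is ignored. For larger $\ell$ and finite fourth moments, either bound may be the smaller one.
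\end{remark}

\begin{example}
Take $n=1000$ \iid{} observations. For the centered exponential law, $\Kt\approx3.150$, $\lambda_{3,n}=2$ and $K_{4,n}=9$. The bound \eqref{eq:DGG}, including $r_{1,n}$, is about $0.08$, whereas \eqref{eq:main} gives $0.022$. For the Student law with four degrees of freedom, \eqref{eq:DGG} does not apply. Here $\Kt=5/\sqrt2$ and \eqref{eq:main} gives $0.026$.
\end{example}

We have $\DB\le\DE+|\lambda_{3,n}|/(6\sqrt{2\pi n})$, and Lemma~\ref{lem:moments} gives $3\Kt+|\lambda_{3,n}|\le(3+\sqrt{10})K_{3,n}$. Together with $\ell\le2L$, this yields the following.

\begin{corollary}\label{cor}
Under Assumption~\ref{as},
\[
\DB\le\frac{3\Kt+|\lambda_{3,n}|}{6\sqrt{2\pi n}}+2\ell^3\le C_EL+16L^3 .
\]
If $\lambda_{3,n}=0$, then $\DB\le L/\sqrt{2\pi}+16L^3$.
\end{corollary}

The exponent $3$ should be compared with the exponents $4/3$ (\inid{}) and $2$ (\iid{}) of \citet{S12}.

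\section{Exact size of the remainder}\label{sec:exact}

Let $\mathcal D(\eps)$ be the supremum of $\DE$ over all $n$ and all distributions that satisfy Assumption~\ref{as} and $\ell\le\eps$. Let $\mathcal D^{\mathrm{iid}}(\eps)$ be the same supremum restricted to \iid{} variables.

\begin{theorem}[Worst-case distance]\label{thm:exact}
As $\eps\to0$, both $\mathcal D(\eps)$ and $\mathcal D^{\mathrm{iid}}(\eps)$ are equal to
\[
\frac1{\sqrt{2\pi}}\Big(\frac\eps2+\frac{191}{2160}\,\eps^3\Big)+O(\eps^4).
\]
\end{theorem}

The upper bound is proved in Section~\ref{ssec:upper}. The lower bound, which comes from sums that are nearly Poisson distributed, is proved in Section~\ref{ssec:lower}. Hence the remainder in \eqref{eq:main} can be neither dropped nor replaced by $o(\ell^3)$. The best constant that could replace $2$ in \eqref{eq:main} is at least $191/(2160\sqrt{2\pi})\approx0.0353$. We do not determine it, and we do not make the constant in $O(\eps^4)$ explicit.

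\section{Level of one-sided tests}\label{sec:tests}

Consider the one-sided test on a mean with known variance that rejects when $S_n>q$, where $\Phi(q)=1-\alpha$. On the boundary of the null hypothesis, Theorem~\ref{thm:explicit} gives
\[
\Big|\Prob(S_n>q)-\alpha-\frac{\lambda_{3,n}}{6\sqrt n}(q^2-1)\varphi(q)\Big|\le\frac{\ell}{2\sqrt{2\pi}}+2\ell^3 .
\]
The right-hand side is below $0.05$ when $n\ge29\,\Kt^2$, and below $0.01$ when $n\ge418\,\Kt^2$. No bound on the kurtosis has to be supplied. In the \iid{} case $\Kt\le K_{3,n}+1$, so evaluating the right-hand side takes no more information than \eqref{eq:BE} does.

\appendix

\section{Proof of the main theorems}\label{app:main}

\subsection{Outline of the proofs and notation}

Like \citet{S12} and \citet{DGG}, we start from Prawitz's smoothing inequality, and we bound the modulus of the characteristic function by the symmetrization and convexity argument of \citet{P73}. Three further points lead to the cubic remainder.
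\begin{enumerate}
\item We split $\ell=h+\delta$, where $\delta$ comes from large values, and smooth at scale $h$. This saves $\delta/(2\sqrt{2\pi})$, which is more than the large values cost when $\ell$ is small. Truncation is a standard device in this subject; here it replaces the fourth moment.
\item The two ends of the smoothing interval contribute terms of order $h^2$ that cancel.
\item The other terms of order $\ell^2$ carry a factor $|x|$. They are absorbed by the decrease of the main term $h\varphi(x)/2$ away from $x=0$.
\end{enumerate}

We assume that $B_n=1$ and discard the variables with $\sigma_j=0$. Let $F$ and $f$ be the distribution function and the characteristic function of $S_n$, and let $f_j$ be the characteristic function of $X_j$. Throughout, $t\ge0$. Set
\[
\mu_j:=\E X_j^3,\qquad\lambda:=\sum_j\mu_j,\qquad\ell_j:=\E|X_j|^3+\sigma_j^2\,\E|X_j|,\qquad v_j:=\ell_j/\sigma_j^2,
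\]
\[
G(x):=\Phi(x)+\tfrac\lambda6(1-x^2)\varphi(x),\qquad\theta(t):=\lambda t^3/6,\qquad g(t):=e^{-t^2/2}(1-i\theta(t)).
\]
Then $\sum_j\ell_j=\ell$ and $|\lambda|\le\ell$. Replacing every $X_j$ by $-X_j$ preserves $\ell$ and turns $G(x)$ into $1-G(-x)$. It is therefore enough to bound $F(x)-G(x)$ from above. We fix $x$ and put $\xi:=|x|\wedge1$.

\medskip
\textbf{Weighted pairs.} Let $X_j'$ be an independent copy of $X_j$, and define
\[
\Eh_j[\phi]:=\tfrac12\E\big[(X_j-X_j')^2\phi(X_j,X_j')\big],\qquad\Eh:=\sum_j\Eh_j .
\]
This weighting also underlies the zero-bias construction of \citet{GR}. Under $\Eh_j$, write $Y:=|X_j-X_j'|$, $D:=X_j+X_j'$ and $V:=|X_j|+|X_j'|$. Then $Y\le V$, $|D|\le V$ and
\[
\Eh_j[1]=\sigma_j^2,\qquad\Eh_j[D]=\mu_j,\qquad\Eh_j[V]=\ell_j .
\]
In particular, $\Eh$ is the expectation under a probability measure. Our tuning parameters are
\[
a:=\tfrac43\ell,\qquad h:=\Eh[V\wedge a],\qquad\delta:=\ell-h=\Eh(V-a)_+,\qquad T:=2\pi/h,\qquad\tau:=1/\ell .
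\]
They satisfy $0<h\le\ell$ and $\tau<2\pi/a\le3T/4$. Next, let
\[
\psi_j(t):=\Eh_j\Big[\frac{1-\cos tY}{Y^2}\Big],\quad
\vartheta_j(t):=\Eh_j\Big[D\,\frac{tY-\sin tY}{Y^3}\Big],\quad
\psi:=\sum_j\psi_j,\quad\vartheta:=\sum_j\vartheta_j .
\]
Note that $|\vartheta_j|\le\ell_jt^3/6$. We have $|f_j|^2=\E\cos tY$ and $f_j'\overline{f_j}=i\E[X_je^{it(X_j-X_j')}]$. Symmetrizing the last expression in $(X_j,X_j')$ gives $\frac12\E[iD\cos tY-Y\sin tY]$. Since $\E D=0$, we obtain
\begin{equation}\label{eq:id}
|f_j|^2=1-2\psi_j,\qquad f_j'\overline{f_j}=-\psi_j'-i\vartheta_j',\qquad|f|\le e^{-\psi}.
\end{equation}
Define
\begin{align*}
k_1(y)&:=\frac{\cos y-1+y^2/2}{y^2}=\int_0^1(1-r)(1-\cos ry)\,dr,\\
k_2(y)&:=\frac{\sin y-y+y^3/6}{y^3}=\frac12\int_0^1(1-r)^2(1-\cos ry)\,dr .
\end{align*}
For $y>0$, we have $0\le k_1(y)\le\frac12\wedge\frac y{10}\wedge\frac{y^2}{24}$ and $0\le k_2(y)\le\frac16\wedge\frac{y^2}{120}$. The bound $y/10$ uses the known constant $\chi_1=\sup_{y>0}k_1(y)/y\approx0.099$ \citep{P73,DGG}. Finally,
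\begin{equation}\label{eq:P}
P(t):=\frac{t^2}2-\psi(t)=t^2\,\Eh[k_1(tY)]\in\Big[0,\frac{\ell t^3}{10}\Big],\qquad
\theta(t)-\vartheta(t)=t^3\,\Eh[Dk_2(tY)].
\end{equation}

\medskip
\textbf{Smoothing.} Let $J(u):=\pi u(1-u)\cot(\pi u)+u$, extended by continuity to $[0,1]$. Define
\[
W(t):=\frac{1-t/T}{T}+\frac{i\,J(t/T)}{\pi t}\quad(0<t\le T),\qquad W(t):=0\quad(t>T).
\]
We use the following published result, which is also recalled in Appendix~A of \citet{DGG}. In their notation, $W(t)=2\Psi(t/T)/T$.

\begin{lemma}[\citealp{P72,P75}]\label{lem:prawitz}
For every $T>0$ and every $x$,
\[
F(x)\le\frac12+\int_0^T\Re\big[e^{-itx}W(t)f(t)\big]dt .
\]
Moreover, $|W(t)|\le1.0253/(\pi t)$ for all $t>0$.
\end{lemma}

We have $J(u)+J(1-u)=1$ and $1-J(u)=(1-u)\sum_{k\ge1}2u^2/(k^2-u^2)$. Hence
\begin{equation}\label{eq:J}
0\le1-J(u)\le\pi^2u^2/3,\qquad0\le J(u)\le\pi^2(1-u)^2/3 .
\end{equation}
By Fourier inversion, $G(x)=\frac12+\int_0^\infty\Re[e^{-itx}\frac i{\pi t}g(t)]dt$. Therefore
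\begin{equation}\label{eq:dec}
F(x)-G(x)\le\Omega_1+\Omega_2+\Omega_3,
\end{equation}
where
\begin{align*}
\Omega_1&:=\int_0^\infty\Re\Big[e^{-itx}\Big(W-\frac i{\pi t}\Big)g\Big]dt,\\
\Omega_2&:=\int_0^\tau\Re\big[e^{-itx}W\,(f-g)\big]dt,\qquad
\Omega_3:=\int_\tau^T|W|\,(|f|+|g|)\,dt .
\end{align*}

We write $\av{p}:=\sqrt{2/\pi}\int_0^\infty p(t)e^{-t^2/2}dt$ and $m_k:=\av{t^k}$. Thus $m_1=\sqrt{2/\pi}$, $m_3=2m_1$, $m_5=8m_1$ and $(m_2,m_4,m_6,m_8)=(1,3,15,105)$.

\subsection{Proof of Theorem~\ref{thm:explicit}}\label{ssec:explicit}

If $\ell\ge1/2$, then \eqref{eq:BE} and $\varphi(0)/6\le0.0665$ give $\DE\le0.63\,\ell$. This is less than the right-hand side of \eqref{eq:main}.

Let $\ell\le1/2$. We insert Lemmas~\ref{lem:O1}, \ref{lem:O2} and~\ref{lem:O3} in \eqref{eq:dec}. The terms $\pm T^{-2}$ cancel. Writing $1.2\ell^3+2.9\ell^4=(h+\delta)(1.2\ell^2+2.9\ell^3)$, we get
\begin{equation}\label{eq:master}
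\begin{split}
\sqrt{2\pi}\,\big(F(x)-G(x)\big)\le{}&h\,\big(\tfrac12-0.15\,\xi^2+0.9\,\ell\xi+3.2\,\ell^2\big)\\
&+\delta\,\big(0.421+0.85\,\ell+2.04\,\ell^2+2.9\,\ell^3\big).
\end{split}
\end{equation}
Maximizing over $\xi$ shows that the first bracket is at most $\frac12+4.55\,\ell^2$. The second bracket equals
\[
\tfrac12+5\ell^2-(1.8-2.9\,\ell)(\ell-0.2)^2-0.007\,(1-2\ell),
\]
which is at most $\frac12+5\ell^2$. So the right-hand side of \eqref{eq:master} is at most $\ell/2+5\ell^3$. As $5/\sqrt{2\pi}<2$, the theorem follows.\qed

\subsection{Proof of Theorem~\ref{thm:exact}: upper bound}\label{ssec:upper}

We prove that $\sqrt{2\pi}(F(x)-G(x))\le\ell/2+191\ell^3/2160+O(\ell^4)$ when $\ell$ is below a small absolute constant. We may assume that
\begin{equation}\label{eq:extremal}
\sqrt{2\pi}\,\big(F(x)-G(x)\big)\ge\ell/2 .
\end{equation}
Put $\tau_1:=\log(1/\ell)$. The symbol $O^*(\ell^k)$ stands for a \emph{real} function bounded in absolute value by $C\ell^kt(1+t)^C$ on $[0,\tau_1]$, with $C$ absolute. For fixed $c>0$, $e^{-c\tau_1^2}$ decays faster than any power of $\ell$.

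\medskip
\textbf{Step 1: consequences of \eqref{eq:extremal}.} By \eqref{eq:master},
\[
0\le0.07\,\delta\le h\,(-0.15\,\xi^2+0.9\,\ell\xi+3.2\,\ell^2)\le4.55\,\ell^3 .
\]
Hence $\delta=O(\ell^3)$ and $x=O(\ell)$. By Lemma~\ref{lem:moments} and the definition of $\delta$, we have $2\sigma_j^3\le\ell_j\le a\sigma_j^2+\delta$. Thus $\sigma_j=O(\ell)$ and $\ell_j=O(\ell^3)$ for every $j$.

Next, there is $t_0\in[T-2,T-1]$ with $\psi(t_0)\le3$. Indeed, on this interval $|W|\ge T^{-2}$, and the proof of Lemma~\ref{lem:O3} bounds $|f|$ by $\exp(-t^2(1-t/T)^2/2)$, which is at least $e^{-2}$. If $\psi>3$ on the whole interval, we could subtract $(e^{-2}-e^{-3})T^{-2}$ from the bound on $\Omega_3$. This quantity is of order $\ell^2$, so Section~\ref{ssec:explicit} would contradict \eqref{eq:extremal}.

Lemma~\ref{lem:modulus}(i) now gives $\Eh(2\pi/t_0-Y)_+=O(\ell^2)$, and $2\pi/t_0=\ell+O(\ell^2)$. So $\Eh(\ell-V)_+\le\Eh(\ell-Y)_+=O(\ell^2)$. As $\Eh Y\le\Eh V=\ell$, we conclude that
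\begin{equation}\label{eq:conc}
\Eh|Y-\ell|+\Eh|V-\ell|=O(\ell^2).
\end{equation}

\textbf{Step 2: expansion of $f$.} Define the bounded quantities
\[
\gamma:=\frac\lambda\ell,\quad s_4:=\frac4{\ell^2}\sum_j\sigma_j^4,\quad s_5:=\frac4{\ell^3}\sum_j\mu_j\sigma_j^2,\quad
c_4:=1-\frac32s_4,\quad c_5:=\gamma-3s_5 .
\]
We claim that, on $[0,\tau_1]$,
\begin{equation}\label{eq:log}
\log f(t)=-\frac{t^2}2+\frac{c_4\ell^2t^4}{24}+O^*(\ell^3)-i\Big(\frac{\gamma\ell t^3}6-\frac{c_5\ell^3t^5}{120}+\epsilon(t)\Big),
\end{equation}
where $\epsilon$ is real and $|\epsilon(t)|\le\delta t^3/6+O^*(\ell^4)$.

By \eqref{eq:id}, $f_j'/f_j=-(\psi_j'+i\vartheta_j')/(1-2\psi_j)$. Since $|2\psi_j-\sigma_j^2t^2|\le\ell_jt^3/5$, Step~1 gives $(1-2\psi_j)^{-1}=1+\sigma_j^2t^2+O^*(\ell^3)$. From the definitions,
\[
\sum_j|\psi_j'|\le t,\qquad\sum_j|\psi_j'-\sigma_j^2t|\le\ell t^2,\qquad\sum_j|\vartheta_j'|\le\ell t^2/2 .
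\]
Also, $\sum_j|\vartheta_j'-\mu_jt^2/2|\le t^2\,\Eh[Vk_1(tY)]=O^*(\ell^2)$ by Lemma~\ref{lem:split}. Summing over $j$ and integrating, we find
\[
\log f=-\frac{t^2}2+P-\frac{t^4}4\sum_j\sigma_j^4+O^*(\ell^3)-i\Big(\vartheta+\frac{t^5}{10}\sum_j\mu_j\sigma_j^2+O^*(\ell^4)\Big).
\]
For $k\in\{k_1,k_2\}$, the integral formulas give $|k'(y)|\le y\wedge1$. So, by \eqref{eq:conc},
\[
\Eh|k(tY)-k(t\ell)|\le at^2\,\Eh|Y-\ell|+t\delta=O^*(\ell^3).
\]
With \eqref{eq:P}, this gives $P=\ell^2t^4/24+O^*(\ell^3)$. Using $|D|\le a+(V-a)_+$ and $0\le k_2\le1/6$, it also gives
\[
|\theta-\vartheta-\lambda t^3k_2(t\ell)|\le\delta t^3/6+O^*(\ell^4).
\]
Since $\lambda t^3k_2(t\ell)=\gamma\ell^3t^5/120+O^*(\ell^5)$, the claim follows.

\medskip
\textbf{Step 3: the smoothing integral.} On $[\tau_1,T-\tau_1]$, \eqref{eq:P} and Lemma~\ref{lem:modulus}(ii) give $\psi\ge\tau_1^2/40$. This range thus contributes $O(\ell^4)$ to $\int|W||f|$. For $r\le\tau_1$, \eqref{eq:J} and Lemma~\ref{lem:modulus}(iii) give
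\[
|W(T-r)|=\frac r{T^2}\big(1+O(\ell^2r^2)\big),\qquad|f(T-r)|\le e^{-r^2/2}\big(1+O(\ell^2r^4)\big).
\]
Hence $\int_{\tau_1}^T|W||f|\le T^{-2}+O(\ell^4)$.

On $[0,\tau_1]$, write $W=W_0-t/T^2$. By \eqref{eq:log}, $\Re[e^{-itx}f]=e^{-t^2/2}(1+O^*(\ell^2))$, so the term $-t/T^2$ contributes $-T^{-2}+O(\ell^4)$. As $J(u)=1-\pi^2u^2/3+O(u^3)$, Lemma~\ref{lem:expansion} applies to $W_0$. With $z:=x/\ell$ and $A_0,A_1$ as in that lemma, Lemma~\ref{lem:prawitz} yields
\begin{align*}
\sqrt{2\pi}\,\big(F(x)-G(x)\big)&\le\frac h2+\frac\delta6+\ell^3\Big(A_0+A_1z-\frac{z^2}4\Big)+O(\ell^4)\\
&\le\frac\ell2+\ell^3(A_0+A_1^2)+O(\ell^4).
\end{align*}

\textbf{Step 4: optimization.} Let $e_j:=\ell_j-\ell\sigma_j^2=\Eh_j[V-\ell]$. By \eqref{eq:conc}, $\sum_j|e_j|=O(\ell^2)$. Since $\mu_j\le\ell_j$ and $\sigma_j=O(\ell)$, we get $s_5\le s_4+O(\ell)$. Lemma~\ref{lem:moments} and the Cauchy-Schwarz inequality give
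\[
4\sum_j\frac{\sigma_j^6}{\ell_j}\le\ell-\sum_j\frac{\mu_j^2}{\ell_j}\le\ell(1-\gamma^2),
\qquad\Big|\sigma_j^4-\frac{\ell\sigma_j^6}{\ell_j}\Big|=\frac{\sigma_j^4|e_j|}{\ell_j}\le\frac{\sigma_j|e_j|}2 .
\]
Hence $0\le s_4\le1-\gamma^2+O(\ell)$.

View $A_0+A_1^2$ as a polynomial $H(\gamma,s_4,s_5)$. It increases with $s_5$. Up to $O(\ell)$, it is therefore at most the maximum of $H(\gamma,s,s)$ over $|\gamma|\le1$ and $0\le s\le1-\gamma^2$. This function is convex in $s$, so only the two endpoints matter. At $s=0$,
\[
8640\,H=555+144\gamma-510\gamma^2+200\gamma^3+375\gamma^4\le699+65\gamma^2\le764 .
\]
At $s=1-\gamma^2$,
\[
34560\,H=3056-(1-\gamma)(809+2393\gamma+2975\gamma^2+15\gamma^3)\le3056 .
\]
Indeed, the last factor is at least $809+2393\gamma+2960\gamma^2$, which has a negative discriminant. In both cases $H\le191/2160$.\qed

\subsection{Proof of Theorem~\ref{thm:exact}: lower bound}\label{ssec:lower}

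Here $\ell\in(0,\eps)$ is a free parameter. Choose $q\in[0,1/2)$ and $p:=\ell^{-2}-q$ such that $p-q-5/6$ is an integer. Let $N_p$ and $N_q$ be independent Poisson variables with means $p$ and $q$, and set $S:=\ell(N_p-N_q-p+q)$. Its characteristic function $f$ satisfies
\[
\log f(t)=\frac{\cos\ell t-1+i\gamma(\sin\ell t-\ell t)}{\ell^2},\qquad\gamma:=\ell^2(p-q)=1+O(\ell^2).
\]
So \eqref{eq:log} holds with $c_4=1$, $c_5=\gamma$ and $\epsilon=O^*(\ell^5)$. Define $G$ and $g$ with $\lambda=\gamma\ell$, and take $x:=-5\ell/6$. Then $S-x\in\ell\mathbb Z$.

For an integer $k$, $\frac1{2\pi}\int_0^\pi(\cos ku-\cot(u/2)\sin ku)\,du$ equals $1/2$ if $k\le0$ and $-1/2$ otherwise. Hence
\[
\Prob(S\le x)=\frac12+\int_0^{\pi/\ell}\Re\big[e^{-itx}W_0f\big]dt,\qquad W_0(t):=\frac\ell{2\pi}\Big(1+i\cot\frac{\ell t}2\Big).
\]
On this range $|f|\le e^{-2t^2/\pi^2}$, so the part $t\ge\tau_1$ is $O(\ell^4)$. We apply Lemma~\ref{lem:expansion} with $h=\ell$ and $z=-5/6$. Up to $O(\ell^2)$, $A_1=-5/12$ and $A_0=-184/2160$. Therefore
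\[
\sqrt{2\pi}\,\big(\Prob(S\le x)-G(x)\big)=\frac\ell2+\frac{191}{2160}\,\ell^3+O(\ell^4).
\]

Now let $Z_1,\dots,Z_n$ be \iid{}, equal to $1$ with probability $p/n$, to $-1$ with probability $q/n$, and to $0$ otherwise. Put $X_j:=Z_j-\E Z_j$. As $n\to\infty$, the integer-valued sum $\sum_jZ_j$ converges in law to $N_p-N_q$. Moreover, $B_n\to1/\ell$, $\Kt/\sqrt n\to\ell<\eps$ and $\lambda_{3,n}/\sqrt n\to\gamma\ell$. Evaluating the distribution function of $S_n$ at $-5/(6B_n)$ gives $\mathcal D^{\mathrm{iid}}(\eps)\ge\Prob(S\le x)-G(x)$. We conclude by letting $\ell\uparrow\eps$.\qed

\section{Control of $\Omega_1$, $\Omega_2$ and $\Omega_3$}\label{app:omega}

In this appendix, $\ell\le1/2$.

\subsection{Control of the term $\Omega_1$}

\begin{lemma}\label{lem:O1}
We have $\sqrt{2\pi}\,(\Omega_1+T^{-2})\le h\,(\frac12-0.15\,\xi^2+\frac13\ell\xi+0.045\,\ell^2)$.
\end{lemma}

\begin{proof}
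With $u:=(t/T)\wedge1$,
\[
\sqrt{2\pi}\,\Omega_1=\av{\frac h2(1-u)(\cos tx-\theta\sin tx)-\frac{1-J(u)}t(\sin tx+\theta\cos tx)}.
\]
By \eqref{eq:J}, $0\le(1-J(u))/t\le h^2t/12$. For $k\ge1$, $\av{t^k|\sin tx|}\le\xi m_{k+1}$ because $m_k\le m_{k+1}$. So the terms other than $\frac h2(1-u)\cos tx$ contribute at most $h\ell\xi/4+h^2\xi/12+h^2\ell/24$.

Next, $(1-u)\cos tx=\cos tx-u+u(1-\cos tx)$ and $t/T-t^2/(4T^2)\le u\le t/T$. Hence
\[
\frac h2\av{(1-u)\cos tx}\le\frac h2e^{-x^2/2}-\frac{\sqrt{2\pi}}{T^2}+\frac{h^3}{32\pi^2}+\frac{h^2}{4\pi}\av{t(1-\cos tx)}.
\]
We have $\av{t(1-\cos tx)}\le m_1(x^2\wedge2)$. By concavity of $y\mapsto1-e^{-y/2}$,
\[
x^2\wedge2\le3.17\,(1-e^{-x^2/2}),\qquad1-e^{-x^2/2}\ge0.39\,\xi^2 .
\]
As $h\le1/2$, the first and last terms add up to at most $h/2-0.399\,h(1-e^{-x^2/2})\le h(\frac12-0.15\,\xi^2)$. Finally, $1/24+1/(32\pi^2)\le0.045$.
\end{proof}

\subsection{Control of the term $\Omega_2$}

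\begin{lemma}\label{lem:O2}
We have
\[
\sqrt{2\pi}\,\Omega_2\le h\,(0.552\,\ell\xi+0.276\,\ell^2)+\delta\,(0.421+0.85\,\ell+0.84\,\ell^2)+1.2\,\ell^3 .
\]
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:U}, $f=e^{-t^2/2}e^{P-i\vartheta}U$ with $|U|\le1$. Put $M:=(1+e^P)/2$ and $w:=e^P\Re U-1$. Then $w\le e^P-1\le MP$. Since $-\Re U\le(1-\Re U)/2$, we also have
\[
-w=(1-\Re U)-(e^P-1)\Re U\le M|U-1| .
\]
By Lemma~\ref{lem:U} again, we can write $w=w_0+w_1$ with $w_0,w_1$ real, $|w_0|\le M\ell^2t^4/12$ and $|w_1|\le M\delta t^3/6$. Then $e^{t^2/2}(f-g)=R_0+R_1$, where
\[
R_0:=(1+w_0)\cos\vartheta-1,\qquad
R_1:=i(\theta-\sin\vartheta)-iw_0\sin\vartheta+e^{-i\vartheta}(w_1+ie^P\Im U).
\]
The function $R_0$ is real, and $|\Re(\pi We^{-itx})|\le h/2+(|x|\wedge t^{-1})$. Restricting all averages in this proof to $t\le\tau$, we get
\begin{equation}\label{eq:O2}
\sqrt{2\pi}\,\Omega_2\le\av{\big(h/2+(|x|\wedge t^{-1})\big)|R_0|}+1.0253\av{|R_1|/t}.
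\end{equation}
From $|\vartheta|\le\ell t^3/6$ and Lemma~\ref{lem:U},
\begin{align*}
|R_0|&\le\ell^2\Big(\frac{t^6}{72}+\frac{Mt^4}{12}\Big),\\
\frac{|R_1|}t&\le\ell^3\Big(\frac{2t^4}{75}+\frac{t^8}{1296}+\frac{Mt^6}{72}+0.128\,e^Pt^4\Big)
+\delta\Big(\frac{t^2}5+\frac{Mt^2}6+0.121\,\ell^{2/3}e^Pt^4\Big).
\end{align*}
For $t\le\tau$ we have $\ell t\le1$. So \eqref{eq:P} and convexity give
\[
e^P\le1+\ell t\,(e^{t^2/10}-1)\le e^{t^2/10}.
\]
Over the whole half-line, the average of $t^ke^{t^2/10}$ is $(5/4)^{(k+1)/2}m_k$. It follows that
\begin{gather*}
\av{Mt^2}\le1+0.45\,\ell,\qquad\av{Mt^3}\le2.045,\qquad\av{Mt^4}\le4.121,\qquad\av{Mt^6}\le23.88,\\
\av{e^Pt^4}\le5.241\wedge(3+6.09\,\ell).
\end{gather*}
Thus $\av{|R_0|}\le0.552\,\ell^2$ and $\av{|R_0|/t}\le0.26\,\ell^2$. Using $\ell=h+\delta$, the first term of \eqref{eq:O2} is at most
\[
0.276\,h\ell^2+\ell^2(0.552\,\xi\wedge0.26)\le0.276\,h\ell^2+0.552\,h\ell\xi+0.26\,\delta\ell .
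\]
In the second term, the coefficient of $\ell^3$ is at most
\[
1.0253\,(0.08+0.0811+0.3317+0.6709)\le1.2 .
\]
By concavity, $\ell^{2/3}\le0.12+10\ell/9$ (the tangent at $0.216$). So the coefficient of $\delta$ is at most
\[
1.0253\Big(\frac15+\frac{1+0.45\,\ell}6+0.121\Big(0.12+\frac{10\ell}9\Big)(3+6.09\,\ell)\Big)\le0.421+0.59\,\ell+0.84\,\ell^2 .\qedhere
\]
\end{proof}

\subsection{Control of the term $\Omega_3$}

\begin{lemma}\label{lem:O3}
We have $\sqrt{2\pi}\,(\Omega_3-T^{-2})\le0.21\,h^3+2.9\,\ell^4$.
\end{lemma}

\begin{proof}
We begin with $\int_{3T/4}^T|W||f|$. Write $t=T(1-v)$ with $0\le v\le1/4$, and put $y:=Tv(1-v)$. By \eqref{eq:J}, $|W|\le v(1+1.4v)/T$. By Lemma~\ref{lem:modulus}(ii), $|f|\le e^{-y^2/2}$. Moreover,
\[
\frac{1+1.4v}{(1-v)(1-2v)}=1+\frac yT\cdot\frac{4.4-2v}{(1-v)^2(1-2v)}\le1+\frac{16y}T .
\]
Changing the variable from $t$ to $y$ gives
\[
\int_{3T/4}^T|W||f|\,dt\le\frac1{T^2}\int_0^\infty y\Big(1+\frac{16y}T\Big)e^{-y^2/2}dy=\frac1{T^2}+\frac1{\sqrt{2\pi}}\cdot\frac{2h^3}{\pi^2},
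\]
and $2/\pi^2\le0.21$.

For the rest of $\Omega_3$, we use $|W|\le1.0253/(\pi t)$. Gaussian tail bounds give
\[
\int_\tau^\infty\frac{|g|}t\,dt\le\Big(\frac1{\tau^2}+\frac\ell6\Big(\tau+\frac1\tau\Big)\Big)e^{-\tau^2/2}=\frac{1+7\ell^2}6\,e^{-0.5/\ell^2}.
\]
By \eqref{eq:P}, $\psi(r/\ell)\ge(r^2/2-r^3/10)/\ell^2$. The numerator is at least $0.4+0.7(r-1)$ on $[1,2]$, and at least $0.63$ on $[2,3\pi/2]$. Hence
\[
\int_\tau^{2\pi/a}\frac{|f|}t\,dt\le\frac{\ell^2}{0.7}\,e^{-0.4/\ell^2}+0.86\,e^{-0.63/\ell^2}.
\]
On $[2\pi/a,3T/4]$, Lemma~\ref{lem:modulus}(ii) gives $\psi\ge t^2/32$, so that
\[
\int_{2\pi/a}^{3T/4}\frac{|f|}t\,dt\le0.73\,\ell^2e^{-0.69/\ell^2}.
\]
The function $\ell^{-k}e^{-c/\ell^2}$ increases as long as $\ell^2\le2c/k$. So each of these three bounds, divided by $\ell^4$, increases on $(0,1/2]$. At $\ell=1/2$ the three bounds add up to less than $0.216$. Finally, $1.0253\sqrt{2/\pi}\times16\times0.216\le2.9$.
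\end{proof}

\section{Technical lemmas}\label{app:lemmas}

\subsection{Moment inequalities}

The second inequality below is a variant of the one in \citet{E56}; see also \citet{S12} for inequalities of this type. We claim no novelty for this lemma and prove it for completeness.

\begin{lemma}\label{lem:moments}
For every $j$, $4\sigma_j^6+\mu_j^2\le\ell_j^2$ and $3\ell_j+|\mu_j|\le(3+\sqrt{10})\,\E|X_j|^3$. In particular, $2\sigma_j^3\le\ell_j$ and $2\sigma_j\le v_j$.
\end{lemma}

\begin{proof}
Let $m:=\E(X_j)_+=\E(X_j)_-$, $d_\pm:=\E(X_j)_\pm^2$ and $b_\pm:=\E(X_j)_\pm^3$. By the Cauchy-Schwarz inequality, $d_\pm^2\le mb_\pm$ and
\[
\ell_j^2-\mu_j^2=4(b_++m\sigma_j^2)(m\sigma_j^2+b_-)\ge4\sigma_j^2\big(\sqrt{mb_+}+\sqrt{mb_-}\big)^2\ge4\sigma_j^6 .
\]
Also $m^2\le d_\pm\Prob(\pm X_j>0)$. So $m^2(1/d_++1/d_-)\le1$, that is, $d_+d_-\ge m^2\sigma_j^2$. Hence
\[
(\E|X_j|^3)^2-\mu_j^2=4b_+b_-\ge4m^2\sigma_j^4=(\sigma_j^2\,\E|X_j|)^2 .
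\]
It follows that $3\sigma_j^2\,\E|X_j|+|\mu_j|\le\sqrt{10}\,\E|X_j|^3$.
\end{proof}

\begin{lemma}\label{lem:split}
For all $b,c\ge0$,
\[
\Eh[V(b\wedge cV)]\le\tfrac43c\ell^2+b\delta,\qquad\Eh[V(b\wedge cV^2)]\le\tfrac{16}5c\ell^3+\tfrac65b\delta .
\]
The same bounds hold for $\sum_j\ell_j(b\wedge cv_j)$ and $\sum_j\ell_j(b\wedge cv_j^2)$ respectively.
\end{lemma}

\begin{proof}
Let $\eta:=1\wedge(a/V)$, so that $\eta V\le a$ and $(1-\eta)V=(V-a)_+$. Using $1=\eta+(1-\eta)$, we get $V(b\wedge cV)\le caV+b(V-a)_+$. The inequality $(3\eta-1)^2\ge0$ reads $1\le\frac95\eta^2+\frac65(1-\eta)$, and it gives
\[
V(b\wedge cV^2)\le\tfrac95ca^2V+\tfrac65b(V-a)_+ .
\]
Now take expectations. The same argument applies to the values $v_j$ with weights $\sigma_j^2$. Their mean is $\ell$, and $\sum_j\sigma_j^2(v_j-a)_+\le\delta$ by Jensen's inequality.
\end{proof}

\subsection{A factorization of the characteristic function}

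\begin{lemma}\label{lem:U}
Let $U:=fe^{\psi+i\vartheta}$. For all $t\ge0$, we have $|U|\le1$ and
\begin{gather*}
P\vee|U-1|\le\frac{\ell^2t^4}{12}+\frac{\delta t^3}6,\qquad|\theta-\vartheta|\le\frac{2\ell^3t^5}{75}+\frac{\delta t^3}5,\\
|\Im U|\le(0.128\,\ell^3+0.121\,\ell^{2/3}\delta)\,t^5 .
\end{gather*}
\end{lemma}

\begin{proof}
By \eqref{eq:P}, $P\le t^3\,\Eh[V(\frac1{10}\wedge\frac{tV}{24})]$ and $|\theta-\vartheta|\le t^3\,\Eh[V(\frac16\wedge\frac{t^2V^2}{120})]$. Lemma~\ref{lem:split} gives the bounds on these two quantities.

Write $U=\prod_jU_j$ with $U_j:=f_je^{\psi_j+i\vartheta_j}$. Then $U_j(0)=1$ and, by \eqref{eq:id},
\[
|U_j|^2=(1-2\psi_j)e^{2\psi_j}\le1,\qquad U_j'=(1-|f_j|^2)\,f_j'\,e^{\psi_j+i\vartheta_j}.
\]
As all the factors lie in the unit disk, $|U-1|\le\sum_j|U_j-1|$ and $|\Im U|\le\sum_j|\Im U_j|$.

Fix $j$, and put $\zeta:=\arccos|f_j|\in[0,\pi/2]$, $y:=\sin\zeta=\sqrt{2\psi_j}$ and $z:=\sigma_jt$. Since $f_j'=i\E[X_j(e^{itX_j}-f_j)]$, the Cauchy-Schwarz inequality gives $|f_j'|\le\sigma_jy$. Thus $|\zeta'|\le\sigma_j$ wherever $0<\zeta<\pi/2$. As $\zeta$ is continuous and vanishes at $0$, we get $\zeta\le z$. This is the argument of \citet{MT}.

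The product formula for the sine gives $y\le\zeta e^{-\zeta^2/6}$. Using also $y\le\zeta\wedge1$, we obtain
\[
y^2e^{y^2/2}\le e^{1/6}z^2,\qquad
y^3e^{y^2/2}\le\zeta^3\big(1\wedge e^{(1-\zeta^2)/2}\big)\le z^3\wedge z^2\wedge(2e^{-1/2}z).
\]
Hence $|U_j'|\le\sigma_j(z^3\wedge z^2)$. Integrating and using Lemma~\ref{lem:moments}, we find
\[
|U_j-1|\le\frac{z^3}3\wedge\frac{z^4}4\le\ell_jt^3\Big(\frac16\wedge\frac{tv_j}{16}\Big).
\]
Lemma~\ref{lem:split} then gives the bound on $|U-1|$.

Next, $|\Im f_j'|=|\E[X_j(\cos tX_j-1)]|\le\ell_jt^2/2$ and $|f_j'||\vartheta_j|\le\sigma_jy\,\ell_jt^3/6$. Therefore
\[
|\Im U_j'|\le\frac{\ell_jt^2}2\,y^2e^{y^2/2}\Big(1+\frac{zy}3\Big)\le\frac{\ell_jt^2z^2}2\Big(e^{1/6}+\frac23e^{-1/2}\Big)\le0.8\,\ell_j\sigma_j^2t^4 .
\]
So $|\Im U|\le0.16\,t^5\sum_j\ell_j\sigma_j^2$. By Lemma~\ref{lem:moments}, $\sigma_j^2\le(\ell/2)^{2/3}\wedge(v_j^2/4)$. Lemma~\ref{lem:split} gives $\sum_j\ell_j\sigma_j^2\le0.8\,\ell^3+0.756\,\ell^{2/3}\delta$, which completes the proof.
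\end{proof}

\subsection{The modulus of the characteristic function at high frequencies}

\begin{lemma}\label{lem:modulus}
(i) For all $t>0$, $\psi(t)\ge\frac{t^2}2\big\{\Eh(1-\frac{tY}{2\pi})_+\big\}^2$.

(ii) For $2\pi/a\le t\le T$, $\psi(t)\ge\frac{t^2}2(1-t/T)^2$.

(iii) There is an absolute constant $c\in[3/4,1)$ such that $\psi(t)\ge(1-\cos th)/h^2$ for $cT\le t\le T$.
\end{lemma}

\begin{proof}
Let $\rho(y):=(1-\cos y)/y^2$ on $[0,2\pi]$ and $\rho(y):=0$ for $y>2\pi$. This function is non-increasing, and $\psi(t)\ge t^2\,\Eh[\rho(tY)]$. The inequality $\sin r\ge r(1-r/\pi)$ on $[0,\pi]$ gives $\rho(y)\ge\frac12(1-\frac y{2\pi})_+^2$. Jensen's inequality then proves (i).

If $ta\ge2\pi$, then $\rho(tY)\ge\rho(tV)=\rho(t(V\wedge a))$. Since $t(V\wedge a)$ has mean $th$, (ii) follows in the same way.

For (iii), note that $\rho$ is continuously differentiable, and convex on $[y_0,\infty)$ for some $y_0<2\pi$. On $[0,y_0]$ it is at least $\rho(y_0)>0$. As $y\uparrow2\pi$, the tangent to $\rho$ at $y$ tends to zero uniformly on $[0,y_0]$. So for $y$ close enough to $2\pi$, this tangent lies below $\rho$ on all of $[0,\infty)$. Taking $y=th$ gives $\Eh[\rho(t(V\wedge a))]\ge\rho(th)$.
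\end{proof}

\subsection{Expansion of the low-frequency integral}

We use the notation $\tau_1$ and $O^*$ of Section~\ref{ssec:upper}.

\begin{lemma}\label{lem:expansion}
Let $x=\ell z$, $\lambda=\gamma\ell$ and $h=\ell+O(\ell^3)$, where $z,\gamma,c_4,c_5$ are $O(1)$. Assume that $f$ has the form \eqref{eq:log} with $\epsilon=O^*(\ell^3)$, and that
\[
\pi W_0(t)=\frac h2+\frac it\Big(1-\frac{\ell^2t^2}{12}+O^*(\ell^3)\Big).
\]
Then
\[
\sqrt{2\pi}\int_0^{\tau_1}\Re\Big[e^{-itx}\Big(W_0f-\frac{ig}{\pi t}\Big)\Big]dt
=\frac h2+\av{\frac\epsilon t\,\mathbf 1_{t\le\tau_1}}+\ell^3\Big(A_0+A_1z-\frac{z^2}4\Big)+O(\ell^4),
\]
where
\[
A_1:=\frac{c_4}8-\frac1{12}-\frac\gamma4-\frac{5\gamma^2}{24},\qquad
A_0:=\frac{c_4}{16}+\frac{5\gamma c_4}{48}-\frac{c_5}{40}-\frac\gamma{24}-\frac{5\gamma^2}{48}-\frac{35\gamma^3}{432}.
\]
\end{lemma}

\begin{proof}
Put $\omega_0:=zt+\gamma t^3/6$ and $\omega:=\ell\omega_0-c_5\ell^3t^5/120+\epsilon$. The integrand, multiplied by $\pi e^{t^2/2}$, equals
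\[
\Big(1+\frac{c_4\ell^2t^4}{24}+O^*(\ell^3)\Big)\Big\{\frac h2\cos\omega+\Big(1-\frac{\ell^2t^2}{12}+O^*(\ell^3)\Big)\frac{\sin\omega}t\Big\}-\frac{\sin tx+\theta\cos tx}t .
\]
We expand the sines and cosines. The terms $\ell\omega_0/t$ cancel, and so do the terms in $z^3$ and $\gamma z^2$. What remains is $h/2+\epsilon/t+\ell^3Q(t)+O^*(\ell^4)/t$, with
\[
Q(t):=\frac{c_4t^4}{48}-\frac{\omega_0^2}4+\omega_0\Big(\frac{c_4t^3}{24}-\frac t{12}\Big)-\frac{c_5t^4}{120}-\frac{\gamma^2zt^6}{72}-\frac{\gamma^3t^8}{1296}.
\]
Extending the integral of the polynomial part to $(0,\infty)$ costs $O(\ell^4)$. The values of $m_2,m_4,m_6,m_8$ give $\av Q=A_0+A_1z-z^2/4$.
\end{proof}

\end{document}
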